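\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{aspt}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\region}{\mathcal{R}_{sosp}}
\newcommand{\lam}{\lambda_\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Second Order Hitting Time Bound\\
for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) reaches an approximate second order
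stationary point of a smooth objective in polynomial time. \citet{cdt} give an
explicit bound that allows decreasing step sizes. Their proof follows the
iterates through a local quadratic model, using exit times, fourth moments and
estimates of matrix products. We give a proof in which the escape from a saddle
point comes from one scalar identity, summed over an infinite horizon and
multiplied by the sign of a Gaussian variable. No escape time, escape radius or
coupling is used. The argument needs only bounded variance of the stochastic
gradients, covers any small step sizes with divergent sum, and bounds the
expected hitting time. It implies the bound of \citet{cdt} with their
parameters, under two conditions that are missing from their statement. Both
conditions are automatic for the usual choice of tolerances, and we show that the
statement is false if either is dropped.
\end{abstract}

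\section{Introduction}
\label{sec:intro}

Gradient methods can stall at saddle points, and injecting noise is the simplest
remedy. Stochastic gradient Langevin dynamics \citep[SGLD;][]{wt} injects it at
every step. To minimize a nonnegative function $F(x)=\E f(x,\omega)$ on
$\reals^d$, it iterates
\begin{equation}
\label{eq:sgld}
X_{n+1}=X_n-\eta_{n+1}\nabla f(X_n,\omega_{n+1})
+\delta_0\sqrt{\eta_{n+1}}\,\zeta_{n+1},
\end{equation}
where the $\omega_n$ are copies of $\omega$, the $\zeta_n$ are standard Gaussian
vectors, the $\eta_n$ are step sizes and $\delta_0>0$ is the volatility.

\citet{zlc} used a conductance argument to show that SGLD finds an approximate
second order stationary point (SOSP) in polynomial time. The central result of
\citet{cdt}, their Theorem~4.3, makes the bound explicit and allows the step
sizes to decrease. Almost all of the work in its proof goes into showing that $F$
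decreases after a visit to a saddle point. The iterates are compared with a
linear process for a prescribed time and inside a prescribed ball, and every
error of this comparison has to be estimated.

We avoid the comparison by never asking \emph{when} the decrease happens. Suppose
that it does not happen at any time. Then the mean squared distance from the
saddle point grows only polynomially, so the unstable coordinate, discounted at
its exponential growth rate, tends to zero. The discounted sum of the injected
noise must therefore be cancelled by a sum of Taylor remainders, and these are
too small to cancel it. As the decrease we obtain is proportional to the elapsed
time, the hitting time bound follows without any estimate of how long an escape
takes.

The outcome is Theorem~\ref{thm:main}. Its complete proof consists of
Lemma~\ref{lem:descent}, Lemma~\ref{lem:escape} and a short stopping argument.
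Corollary~\ref{cor:cdt} specializes it to the theorem of \citet{cdt}. As printed,
that theorem omits two conditions needed for ordinary gradient descent steps to
make progress. We state them in \eqref{eq:missing} and prove that neither can be
removed.

\subsection{Preliminaries and Problem Setup}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and
$\eta_{o:n}=\eta_o+\dots+\eta_n$, with empty sums equal to zero. The point $X_0$
and the steps $\eta_n>0$ are deterministic, and $\sum_n\eta_n=\infty$. The
variables $\omega_1,\zeta_1,\omega_2,\zeta_2,\dots$ are independent. Let
$\calF_n$ be generated by those of index at most $n$, and let $\E_n$ denote
expectation given $\calF_n$. The gradient noise is
\[
\xi_{n+1}=\nabla f(X_n,\omega_{n+1})-\nabla F(X_n).
\]

\begin{defn}[SOSP and its hitting time]
For tolerances $\epsilon,\lam>0$, let
\[
\region=\bigl\{x:\ \|\nabla F(x)\|\le\epsilon,\
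\lambda_{\min}(\nabla^2F(x))\ge-\lam\bigr\},\qquad
\tau_{sosp}=\inf\{n\ge0:\ X_n\in\region\}.
\]
\end{defn}

The usual choice is $\lam=\sqrt\epsilon$, but we keep the two tolerances separate.

\subsection{Organization}

Section~\ref{sec:rel} compares our argument with earlier ones and credits the
ideas it borrows. Section~\ref{sec:first} treats points with a large gradient.
Section~\ref{sec:second} treats points with negative curvature and proves the
hitting time bound. Section~\ref{sec:con} concludes. The appendix examines the
two missing conditions, and is not needed for Theorem~\ref{thm:main} or
Corollary~\ref{cor:cdt}.

\section{Related Works}
\label{sec:rel}

Apart from the conductance method of \citet{zlc}, the quantitative proofs of
saddle point escape closest to our setting are of three kinds.

The first computes the expected value of a quadratic model and then bounds the
error of the model. It goes back to \citet{ge}, and is followed by \citet{cdt}
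and \citet{vs}. It tracks all eigenvalues of the Hessian, and needs fourth
moments or boundedness of the noise.

The second couples two runs whose perturbations are reflected along the unstable
direction, and shows that they cannot both stay near the saddle point
\citep{jin}. With a constant step size, the perturbed stochastic gradient method
studied there is an instance of \eqref{eq:sgld}. That analysis has a better
dependence on $\epsilon$ than ours. It assumes sub-Gaussian gradient noise, and
uses concentration inequalities to control several error processes over a
logarithmic horizon.

The third, due to \citet{dklh}, is the closest to ours. They suppose that the
expected objective fails to decrease, deduce a bound on the mean squared
displacement, and contradict it by exponential growth. Step~1 of our
Lemma~\ref{lem:escape} is this same deduction, known as ``improve or localize''
\citep{jnj,jin}. Their algorithm takes an enlarged step periodically and has
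bounded stochastic gradients. Their contradiction comes from expanding the
displacement in powers of a matrix, and balancing its terms at a tuned
logarithmic horizon. In our proof the horizon is infinite, the recursion is
scalar, and the terms containing the initial gradient and the gradient noise
vanish exactly.

Discounting the unstable coordinate over an infinite horizon is the classical
Lyapunov--Perron device. \citet{bd} use it to prove that stochastic approximation
almost surely avoids unstable equilibria; see \citet{qiu} for a recent treatment
of such avoidance results. The resulting Gaussian variable also appears in small
noise exit problems, where its sign selects the direction of exit
\citep{day,bakhtin}. These results are asymptotic. Our contribution is to combine
the device with localization in expectation, which turns it into a finite hitting
time bound through a single first moment inequality. The stopping times that join
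successive decreases are organized as in \citet{cdt}.

\section{Descent Away from First Order Stationary Points}
\label{sec:first}

We begin with one assumption on the objective and one on the noise.

\begin{aspt}
\label{aspt:obj}
The function $F\ge0$ is twice continuously differentiable. For every $x$ we have
$\|\nabla^2F(x)\|\le C_2$, and the positive eigenvalues of $\nabla^2F(x)$ sum to
at most $D_4$.
\end{aspt}

\begin{aspt}
\label{aspt:noise}
For every $n\ge0$, $\E_n\xi_{n+1}=0$ and $\E_n\|\xi_{n+1}\|^2\le B_2$.
\end{aspt}

One can always take $D_4=dC_2$. The variance bound is implied by the condition
$\E_n\|\xi_{n+1}\|^4\le B_2^2$ of \citet{cdt}. Since $\nabla F$ is Lipschitz,
each $X_n$ is square integrable and each $F(X_n)$ is integrable. We require the
step sizes to satisfy
\begin{equation}
\label{eq:step}
\eta_n\le\min\{1/C_2,\ \delta_0^2/B_2\}\qquad\text{for all }n\ge1.
\end{equation}

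\begin{lem}[One step]
\label{lem:descent}
Under Assumptions~\ref{aspt:obj} and~\ref{aspt:noise} and condition
\eqref{eq:step},
\[
\E_nF(X_{n+1})\le F(X_n)-\eta_{n+1}
\Bigl(\tfrac12\|\nabla F(X_n)\|^2-D_4\delta_0^2\Bigr).
\]
\end{lem}

This is the standard descent inequality, with the cost of the noise measured by
$D_4$.

\begin{proof}
Write $\eta=\eta_{n+1}$, $g=\nabla F(X_n)$ and $Y=X_n-\eta(g+\xi_{n+1})$. All
eigenvalues of $\nabla^2F$ are at most $L=\min\{C_2,D_4\}$. By Taylor's formula
and \eqref{eq:step},
\[
\E_nF(Y)\le F(X_n)-\eta\|g\|^2+\tfrac12L\eta^2(\|g\|^2+B_2)
\le F(X_n)-\tfrac12\eta\|g\|^2+\tfrac12\eta D_4\delta_0^2 .
\]
For fixed $y$, $s\ge0$ and a standard Gaussian vector $\zeta$, integration by
parts gives
\[
\tfrac{d}{ds}\,\E F(y+s\zeta)=\E\langle\zeta,\nabla F(y+s\zeta)\rangle
=s\,\E\tr\nabla^2F(y+s\zeta)\le sD_4 .
\]
Integrating up to $s=\delta_0\sqrt\eta$ yields
$\E_nF(X_{n+1})\le\E_nF(Y)+\frac12\eta D_4\delta_0^2$.
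\end{proof}

\section{Hitting Time to Second Order Stationary Points}
\label{sec:second}

It remains to obtain a decrease from points where the Hessian has a negative
eigenvalue.

\subsection{Warm Up: The Argument in Continuous Time}

This subsection is only motivation. Let $dX_t=-\nabla F(X_t)\,dt+\delta_0\,dW_t$,
and let $v$ be a unit eigenvector of $\nabla^2F(X_0)$ with eigenvalue $-\mu<0$.
The coordinate $z_t=\langle v,X_t-X_0\rangle$ satisfies
\[
dz_t=(\mu z_t-a-r_t)\,dt+\delta_0\langle v,dW_t\rangle,
\]
where $a$ is a constant and $r_t=O(\|X_t-X_0\|^2)$. If $\E F(X_t)$ never falls
below $F(X_0)$, then It\^o's formula bounds $\E\|X_t-X_0\|^2$ by $\delta_0^2$
times a quadratic in $t$. Hence $e^{-\mu t}z_t\to0$ in mean, and
\[
\delta_0\int_0^\infty e^{-\mu t}\langle v,dW_t\rangle
=\frac a\mu+\int_0^\infty e^{-\mu t}r_t\,dt .
\]
The left side is Gaussian with standard deviation $\delta_0/\sqrt{2\mu}$. The
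right side is within $O(\delta_0^2)$ of a constant in mean. For small $\delta_0$
this is impossible.

\subsection{Escaping Saddle Points}

The same reasoning applies directly to \eqref{eq:sgld}. We need one more
assumption to control the remainder.

\begin{aspt}
\label{aspt:lip}
For all $x$ and $y$, $\|\nabla^2F(x)-\nabla^2F(y)\|\le C_3\|x-y\|$.
\end{aspt}

\begin{lem}[Escape]
\label{lem:escape}
Let Assumptions~\ref{aspt:obj}, \ref{aspt:noise} and~\ref{aspt:lip} and condition
\eqref{eq:step} hold. Suppose that
\begin{equation}
\label{eq:delta}
\delta_0\le\frac{\lam^{5/2}}{200\,C_3\max\{D_4,\,d\lam\}},
\qquad\text{and put}\qquad
\kappa=\frac{\delta_0\lam^{5/2}}{200\,C_3}.
\end{equation}
Fix $o\ge0$. Almost surely on the event
$\{\lambda_{\min}(\nabla^2F(X_o))\le-\lam\}$, there is an $n>o$ with
\[
\E_oF(X_n)\le F(X_o)-\kappa\,\eta_{o+1:n}.
\]
\end{lem}

The lemma gives no bound on $n$, and none will be needed. It also does not
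require the gradient at $X_o$ to be small. Note that \eqref{eq:delta} says
exactly that
\begin{equation}
\label{eq:kappa}
D_4\delta_0^2\le\kappa\qquad\text{and}\qquad d\delta_0^2\le\kappa/\lam .
\end{equation}

\begin{proof}
The hypotheses are preserved by conditioning on $\calF_o$ and shifting the index,
so we may take $o=0$. Put $t_n=\eta_{1:n}$. Suppose, for a contradiction, that
$\E F(X_n)>F(X_0)-\kappa t_n$ for every $n\ge1$.

\medskip\noindent\emph{Step 1: the displacement grows polynomially.}
Summing Lemma~\ref{lem:descent} gives
\[
\sum_{k=1}^n\eta_k\,\E\|\nabla F(X_{k-1})\|^2
\le2(\kappa+D_4\delta_0^2)t_n\le4\kappa t_n .
\]
The displacement $X_n-X_0$ is $-\sum_{k\le n}\eta_k\nabla F(X_{k-1})$ plus a
martingale. By Cauchy--Schwarz the first part has second moment at most
$4\kappa t_n^2$. The martingale has second moment at most
$\sum_{k\le n}(\eta_k^2B_2+d\delta_0^2\eta_k)\le2d\delta_0^2t_n$. Therefore, by
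\eqref{eq:kappa},
\begin{equation}
\label{eq:poly}
\E\|X_n-X_0\|^2\le p(t_n)\quad\text{for all }n\ge0,\qquad\text{where }
p(t)=8\kappa t^2+4\kappa t/\lam .
\end{equation}

\medskip\noindent\emph{Step 2: a scalar identity.}
Let $v$ be a unit eigenvector of $\nabla^2F(X_0)$ with eigenvalue
$-\mu\le-\lam$. Put $z_k=\langle v,X_k-X_0\rangle$ and
$a=\langle v,\nabla F(X_0)\rangle$. By Assumption~\ref{aspt:lip},
\[
\langle v,\nabla F(X_k)\rangle=a-\mu z_k+r_k,\qquad
|r_k|\le\tfrac12C_3\|X_k-X_0\|^2 .
\]
Thus \eqref{eq:sgld} gives
\[
z_k=(1+\mu\eta_k)z_{k-1}-\eta_k\bigl(a+\langle v,\xi_k\rangle+r_{k-1}\bigr)
+\delta_0\sqrt{\eta_k}\,\langle v,\zeta_k\rangle .
\]
Multiply by $w_k=\prod_{j=1}^k(1+\mu\eta_j)^{-1}$, where $w_0=1$, and sum over
$k$. Since $z_0=0$, the centered Gaussian variable
$G_n=\sum_{k=1}^nw_k\sqrt{\eta_k}\,\langle v,\zeta_k\rangle$ satisfies
\[
\delta_0G_n=w_nz_n+\sum_{k=1}^n\eta_kw_k
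\bigl(a+\langle v,\xi_k\rangle+r_{k-1}\bigr).
\]
Now multiply by $\sign G_n$ and take expectations. The terms with $a$ vanish by
symmetry. The terms with $\xi_k$ vanish too: $(\zeta_k,\dots,\zeta_n)$ is
independent of $(\calF_{k-1},\xi_k)$, so
$\E[\xi_k\mid\calF_{k-1},\zeta_k,\dots,\zeta_n]=0$, and this conditioning
determines $G_n$. Bounding the remaining terms by \eqref{eq:poly}, we get
\begin{equation}
\label{eq:key}
\delta_0\,\E|G_n|\le w_n\sqrt{p(t_n)}
+\frac{C_3}2\sum_{k=1}^n\eta_kw_k\,p(t_{k-1}).
\end{equation}

\medskip\noindent\emph{Step 3: let $n\to\infty$.}
Since $\mu\eta_k\le C_2\eta_k\le1$, we have $1+\mu\eta_k\ge e^{\mu\eta_k/2}$, and
so $w_k\le e^{-\mu t_k/2}$. As $t_n\to\infty$, the first term on the right of
\eqref{eq:key} tends to zero. For $t\in[t_{k-1},t_k]$ we have
$w_kp(t_{k-1})\le e^{-\mu t/2}p(t)$, so the second term is at most
\[
\frac{C_3}2\int_0^\infty e^{-\mu t/2}p(t)\,dt
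=C_3\kappa\Bigl(\frac{64}{\mu^3}+\frac8{\lam\mu^2}\Bigr)
\le\frac{72\,C_3\kappa}{\lam^{5/2}\sqrt\mu}
=0.36\,\frac{\delta_0}{\sqrt\mu}.
\]
For the left side, note that
$w_{k-1}^2-w_k^2=(2+\mu\eta_k)\mu\eta_kw_k^2\le3\mu\eta_kw_k^2$. Hence
\[
(\E|G_n|)^2=\frac2\pi\sum_{k=1}^n\eta_kw_k^2
\ge\frac{2(1-w_n^2)}{3\pi\mu}\longrightarrow\frac2{3\pi\mu}.
\]
Since $\sqrt{2/(3\pi)}>0.46$, this contradicts \eqref{eq:key} for large $n$.
\end{proof}

\subsection{Hitting Time of SOSP}

Together, the two lemmas provide a decrease from every point outside $\region$.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{aspt:obj}, \ref{aspt:noise} and~\ref{aspt:lip} hold. Suppose
that $\eta_n\le\min\{1/C_2,\delta_0^2/B_2\}$ for all $n$, and that
\[
0<\delta_0\le\min\Bigl\{\frac{\epsilon}{2\sqrt{D_4}},\
\frac{\lam^{5/2}}{200\,C_3\max\{D_4,\,d\lam\}}\Bigr\}.
\]
Let $\gamma=\min\{\epsilon^2/4,\ \delta_0\lam^{5/2}/(200\,C_3)\}$. Then
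\[
\E\,\eta_{1:\tau_{sosp}}\le\frac{F(X_0)}\gamma,\qquad\text{and}\qquad
\Prob(\tau_{sosp}>N)\le\frac{F(X_0)}{\gamma\,\eta_{1:N}}\quad\text{for all }N\ge1.
\]
\end{thm}

For example, let $\lam=\sqrt\epsilon\to0$ with the other problem constants fixed.
The largest admissible volatility and constant step size then give
$\E\tau_{sosp}=O(\epsilon^{-5})$, with no logarithmic factor.

\begin{proof}
Let $V_n=F(X_n)+\gamma\,\eta_{1:n}\ge0$. If $X_o\in\region$, put $\nu(o)=o$.
Otherwise let $\nu(o)$ be the least $n>o$ with $\E_oV_n\le V_o$. Such an $n$
exists almost surely. Indeed, if $\|\nabla F(X_o)\|>\epsilon$, then $n=o+1$ works
by Lemma~\ref{lem:descent}, because
$\epsilon^2/2-D_4\delta_0^2\ge\epsilon^2/4\ge\gamma$. In the remaining case
Lemma~\ref{lem:escape} applies, and $\kappa\ge\gamma$. Since $\nu(o)$ is
$\calF_o$-measurable, $\E_oV_{\nu(o)}\le V_o$.

Define stopping times by $\sigma_0=0$ and $\sigma_{j+1}=\nu(\sigma_j)$. Summing
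over the events $\{\sigma_j=o\}\in\calF_o$ gives
$\E V_{\sigma_{j+1}}\le\E V_{\sigma_j}$. The sequence $\sigma_j$ increases
strictly until $X_{\sigma_j}\in\region$, so $\sigma_j\ge\tau_{sosp}\wedge j$.
Hence
\[
\gamma\,\E\,\eta_{1:\tau_{sosp}\wedge j}\le\E V_{\sigma_j}\le F(X_0).
\]
Monotone convergence gives the first claim, and Markov's inequality the second.
\end{proof}

We now substitute the parameters of \citet{cdt}.

\begin{cor}[Theorem 4.3 of \citealp{cdt}]
\label{cor:cdt}
Let Assumptions~\ref{aspt:obj}, \ref{aspt:noise} and~\ref{aspt:lip} hold with
$C_3\ge C_2$ and $B_2\ge1$, and let $F\le C_0$. Fix $q>0$ and $\alpha\in[0,1)$,
and let
\begin{gather*}
\Lambda=\frac{16D_4+40}{\lam},\qquad Q=\frac2{\lam}\log\Lambda>0,\qquad
C_6\ge\max\{q^{-3/2}C_3,\ \lam^{-1},\ 6,\ Q\},\\
\delta_0=d^{-3/2}C_6^{-7/2}\Lambda^{-(9+18q)},\qquad
\epsilon_0=\tfrac12\min\bigl\{\epsilon,\ \delta_0\sqrt{\min\{\lam,1,Q^{-1}\}}\bigr\},\\
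\eta_n=\eta_0n^{-\alpha},\qquad
0<\eta_0\le\min\Bigl\{\frac{\delta_0^2}{B_2},\
\frac1{C_3}\log\frac{16D_4+40}{C_3}\Bigr\}.
\end{gather*}
Suppose also that
\begin{equation}
\label{eq:missing}
\text{\rm(i)}\quad4D_4\delta_0^2\le\epsilon^2,\qquad\qquad
\text{\rm(ii)}\quad\eta_0C_2\le1 .
\end{equation}
Then
\[
\Prob(\tau_{sosp}>N)\le\frac{C_0}{\epsilon_0^2\,\eta_{1:N}}
\le\frac{2C_0+\epsilon_0^2Q}{\epsilon_0^2\,\eta_{1:N}} .
\]
In particular, for $\rho>0$ we have $\Prob(\tau_{sosp}>N)\le\rho$ whenever
$N\ge\bigl(\frac{2C_0}{\rho\eta_0\epsilon_0^2}
+\frac Q{\rho\eta_0}\bigr)^{1/(1-\alpha)}$.
\end{cor}

\begin{proof}
Positivity of $Q$ and of $\eta_0$ gives $\Lambda>1$ and $C_3<\Lambda\lam$. Also
$\max\{D_4,d\lam\}\le d\Lambda\lam$ and $C_6^{7/2}\ge6^3\lam^{-1/2}$. So
\[
\delta_0\le\frac{\lam^{1/2}}{200\,d\Lambda^2}
\le\frac{\lam^{5/2}}{200\,C_3\max\{D_4,d\lam\}},
\]
and Theorem~\ref{thm:main} applies. By \eqref{eq:kappa},
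$\gamma\ge\min\{\epsilon^2/4,\lam\delta_0^2\}\ge\epsilon_0^2$. The last claim
follows from $\eta_{1:N}\ge\eta_0N^{1-\alpha}$.
\end{proof}

The conditions \eqref{eq:missing} do not appear in the printed theorem, although
its proof uses a one step descent estimate that needs conditions of this kind.
The next proposition, proved in Appendix~\ref{sec:app}, shows that they correct
the statement and are not a limitation of our method.

\begin{prop}
\label{prop:missing}
Consider the setting of Corollary~\ref{cor:cdt} without \eqref{eq:missing}.
\begin{enumerate}
\item[a)] Condition {\rm(i)} holds automatically if $\lam\le\sqrt\epsilon$.
Condition {\rm(ii)} holds automatically if $q\le1$ or $\lam\le C_3$.
\item[b)] Let $C_6=c\max\{q^{-3/2}C_3,\lam^{-1},1,Q\}$, where $c\ge1$ is any
absolute constant. The bound
$\Prob(\tau_{sosp}>N)\le(2C_0+\epsilon_0^2Q)/(\epsilon_0^2\eta_{1:N})$ can fail
when {\rm(ii)} holds and $\epsilon^2=D_4\delta_0^2/4$. It can also fail when
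{\rm(i)} holds and {\rm(ii)} does not.
\end{enumerate}
\end{prop}

Thus (i) is sharp up to a factor of $16$. Condition (ii) can only fail when
$\lam>C_3\ge C_2$, in which case the curvature requirement in $\region$ holds
everywhere. For $\lam=\sqrt\epsilon\le C_3$, the corollary is the theorem of
\citet{cdt} with no added hypothesis.

\section{Conclusion and Discussions}
\label{sec:con}

The second order hitting time bound for SGLD follows from the descent inequality
and one discounted identity along an unstable direction. The proof uses neither
fourth moments, nor an upper bound on $F$, nor any particular form of the step
sizes. It allows a volatility of order $\lam^{5/2}$, whereas the choice in
Corollary~\ref{cor:cdt} is $O(\lam^{25/2})$ as $\lam\to0$. We have not revisited
the first order theorem of \citet{cdt}, whose proof is already short, or their
ergodicity theorem. Under sub-Gaussian noise, \citet{jin} obtain the rate
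$\epsilon^{-4}$ up to logarithms. We do not know whether an argument as short as
the present one can reach that rate with bounded variance alone.

\appendix
\section{Technical Proofs for Proposition~\ref{prop:missing}}
\label{sec:app}

\subsection{When the conditions are automatic}

\begin{proof}[Proof of part a)]
We have $4D_4\le\Lambda\lam$ and
$\delta_0^2\le C_6^{-3}\Lambda^{-1}\le\lam^3/\Lambda$. So
$4D_4\delta_0^2\le\lam^4$, which gives (i) when $\lam\le\sqrt\epsilon$.

If $q\le1$ or $\Lambda\ge e$, then $\Lambda^{18q}\ge q^{3/2}$, and so
$\eta_0\le\delta_0^2\le\delta_0\le C_6^{-1}q^{-3/2}\le1/C_3$. If $\Lambda<e$ and
$\lam\le C_3$, then $\eta_0\le C_3^{-1}\log(\Lambda\lam/C_3)\le1/C_3$. In both
cases (ii) follows from $C_2\le C_3$.
\end{proof}

\subsection{Two counterexamples}

Both examples use exact gradients, $B_2=1$ and $\alpha=0$. They therefore satisfy
the noise assumptions of \citet{cdt} as well.

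\begin{proof}[Proof of part b), first claim]
Fix a smooth $\phi\ge0$ on $\reals$ that is constant outside a compact set, has
$|\phi''|\le1$, and equals $s^2/2$ on $[-1,1]$. Let $F(x)=\sum_{i=1}^d\phi(x_i)$.
We can take $C_2=1$, $D_4=d$, $C_3=O(1)$ and $C_0=O(d)$. Choose
\[
\lam=q=\tfrac12,\qquad\eta_0=\delta_0^2,\qquad\epsilon^2=d\delta_0^2/4,\qquad
X_0=(\delta_0,\dots,\delta_0).
\]
For large $d$ all hypotheses other than (i) hold. Moreover $\delta_0\le d^{-3/2}$,
and $1/\delta_0$ and $1/\epsilon_0$ are bounded by polynomials in $d$. The claimed
bound would thus give $\Prob(\tau_{sosp}\le N)\ge\frac12$ for some $N$ polynomial
in $d$.

Let $Y_0=X_0$ and $Y_n=(1-\eta_0)Y_{n-1}+\delta_0\sqrt{\eta_0}\,\zeta_n$. Until
$Y_n$ leaves $[-1,1]^d$, we have $\nabla F(X_n)=X_n=Y_n$. The coordinates of
$Y_n/\delta_0$ are independent copies of a Gaussian variable $U$ with mean
$b=(1-\eta_0)^n$ and variance $(1-b^2)/(2-\eta_0)$. Hence $\frac12\le\E U^2\le1$
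and $\E U^4\le3$, and so
\[
\E e^{-U^2/12}\le1-\tfrac1{24}+\tfrac3{288}\le e^{-1/32}.
\]
Markov's inequality gives $\Prob(\|Y_n\|\le\epsilon)\le e^{d/48-d/32}=e^{-d/96}$.
The Gaussian tail bound gives $\Prob(Y_n\notin[-1,1]^d)\le2de^{-d^3/8}$.
Therefore
\[
\Prob(\tau_{sosp}\le N)\le(N+1)\bigl(e^{-d/96}+2de^{-d^3/8}\bigr),
\]
which tends to zero as $d\to\infty$ when $N$ is polynomial in $d$.
\end{proof}

\begin{proof}[Proof of part b), second claim]
Let $d=1$. Fix a smooth, compactly supported $\psi\ge0$ that equals
$(|s|+2)^2/2$ for $1\le|s|\le3$, and let $K$ bound $|\psi''|$ and $|\psi'''|$.
For small $h>0$ take
\[
F=\psi/h,\quad C_2=C_3=q=K/h,\quad D_4=e^KC_3,\quad
\eta_0=h,\quad\epsilon=1/h,\quad X_0=2,
\]
and choose $\lam$ so that $\Lambda^{9+18q}=2$. As $h\to0$ we have $\lam\to\infty$
and $Q\to0$. So for small $h$, the values $C_6=c$, $\delta_0=c^{-7/2}/2$ and
$\epsilon_0=\delta_0/2$ do not depend on $h$, and all hypotheses other than (ii)
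hold. Since we can take $C_0=O(1/h)$, the claimed bound tends to zero for
$N=\lceil h^{-3}\rceil$.

However, $s-hF'(s)=-2\sign s$ for $1\le|s|\le3$. On the event that
$|\delta_0\sqrt h\,\zeta_n|\le1$ for all $1\le n\le N$, we therefore have
$X_n=2(-1)^n+\delta_0\sqrt h\,\zeta_n$ for these $n$, and
$|F'(X_n)|\ge3/h>\epsilon$ for all $0\le n\le N$. Hence
$\Prob(\tau_{sosp}>N)\ge1-2Ne^{-1/(2h)}$, which tends to one.
\end{proof}

\end{document}
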